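# Indivisible Reserves in Contingency Planning: The Integrality Gap under Independent Line Failures

Claude

*Autonomous unpublished manuscript*

Reserve facilities come in whole units, while convex planning methods return fractional allocations. This paper asks how much is lost by rounding in the two-stage reserve allocation model with network flow recourse and a coherent risk measure $\rho$. When lines fail independently and surviving lines are uncongested, the answer is governed by the number $\kappa$ of islands that the failures create. On every network with $n$ areas, the worst-case additive integrality gap, measured in the cost of one missing facility, is at least $\rho(\kappa)/8$. It is at most $O(\sqrt{\log n})\,\rho(\kappa)$ for the expectation, the mean-upper semideviation, and CVaR at a fixed level. It is at most $O(\log^{7/2}n)\,\rho(\kappa)$ for every coherent risk measure that dominates the mean and respects the stochastic order. Congestion adds a term proportional to the risk of the ratio of total load to smallest surviving line capacity, times $O(\log^{3/2}n)$. One polynomial-time rounding method achieves all the upper bounds. Under pairwise independence alone, the gap can have order $\sqrt n$ with only two islands. The proofs rest on an interpolation inequality for the expected number of components of a random graph with independent edges.

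*Key words*: Contingency planning, risk-averse optimization, integrality gap, randomized rounding, network reliability

## 1. Introduction

This paper studies the cost of buying reserve capacity in whole units. Backup generators, storage units and emergency depots are placed before a disruption and are shared afterwards over the lines that survive. A planner who computes fractional numbers of such facilities needs to know how much protection is lost when these numbers are rounded.

Two-stage stochastic programming is a standard framework for this decision. See Snyder et al. (2006) for supply chains, Jirutitijaroen and Singh (2008) for multi-area power systems, and Noyan (2012) for a risk-averse model. We use the formulation of Moazeni and Collado. Let $(V,E)$ be a connected undirected network with $n\ge3$ areas, let $\Omega$ be a finite scenario space, and let $B$ be an integer budget. The first-stage problem is

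$$
\min\Big\{\varphi(x):=\sum_{i\in V}c_i^bx_i+\rho\big(\mathcal Q(x,\omega)\big)\ \Big|\ x\in\mathbb Z_+^V,\ \sum_{i\in V}x_i\le B\Big\},\tag{1}
$$

where $\mathcal Q(x,\omega)$ is the least cost of unserved load:

$$
\begin{aligned}
\mathcal Q(x,\omega)=\min\ &\sum_{i\in V}c_i^l(\omega)\big(l_i(\omega)-y_{L,i}\big)\\
\text{s.t. }\ &0\le y_{G,i}\le g_i(\omega)+G_ix_i,\qquad 0\le y_{L,i}\le l_i(\omega),&&i\in V,\\
&\mathrm{in}_i(y)+y_{G,i}-y_{L,i}=0,&&i\in V,\\
&|y_e|\le t_e(\omega),&&e\in E.
\end{aligned}\tag{2}
$$

Here $l_i$, $g_i$ and $c_i^l$ are the load, generation capacity and shortage cost in area $i$. A facility in that area has price $c_i^b$ and capacity $G_i>0$. Line $e$ has capacity $t_e$, and $\mathrm{in}_i(y)$ is the net inflow to $i$. All data are nonnegative.

Moazeni and Collado solve (1) by an inexact proximal bundle method. Their convergence guarantee covers convex first-stage regions, and they treat integrality heuristically. This raises the question of how far the optimal value of (1) can lie above that of its continuous relaxation, and which feature of the network decides it. We call the difference the *integrality gap*. Its natural unit is $\bar c\,\bar G$, where $\bar c:=\max_{i,\omega}c_i^l(\omega)$ and $\bar G:=\max_iG_i$.

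Rounding every coordinate down shows that the gap is at most $n$ units, but a smaller quantity suggests itself. Failures cut the network into islands, and an island with a fractional need is left with a surplus or a shortage. One might therefore hope to lose only a constant per island. The difficulty is that the plan is fixed before the islands are known. A single integer vector must be nearly balanced on a typical one of exponentially many partitions.

Earlier rounding results address other settings. Shmoys and Swamy (2006) and Byrka and Srinivasan (2018) give multiplicative guarantees for stochastic covering and location problems. Dey et al. (2026) bound integrality gaps for two-stage packing programs with randomly generated data. In one known, well-connected network, fractional supplies can be moved to integers by a small flow, using thin spanning trees (Asadpour et al. 2017, OpenAI 2026) or the approximation bound of Jafari (2026). In (1), the surviving network is unknown at the time of rounding and may be disconnected. We know of no earlier bound on the gap of (1) in terms of the number of islands.

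The closest probabilistic result is the sampling lemma of Karger et al. (1995). If each edge of a graph is kept independently with probability $p$, the expected number of edges between different components is at most $n/p$. Holm et al. (2019) obtain sharper bounds for $k$-out sampling. We need a bound in terms of the number of components, which may be far smaller than $n$. To pass from such a bound to a rounding, we use a tree with few crossings, an idea due to Chazelle and Welzl (1989) and Matoušek et al. (1993).

The paper makes the following contributions, where $\kappa$ denotes the number of islands.

- We give a rounding method that uses neither the loads nor the risk measure. Under independent failures and uncongested lines, it loses $O(\sqrt{\log n})\,\rho(\kappa)$ units for the expectation, the mean-upper semideviation and CVaR at a fixed level. It loses $O(\log^{7/2}n)\,\rho(\kappa)$ units for every coherent risk measure that dominates the mean and respects the stochastic order. Congestion adds an explicit term. The bounds do not depend on the budget or the number of scenarios.
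- We prove a lower bound of $\rho(\kappa)/8$ units for suitable loads and costs on *every* network. We also show that the congestion term is needed and that pairwise independence does not suffice.
- We prove an interpolation inequality for the expected number of components under independent failures. One consequence is that $n$ in the sampling lemma can be replaced by $O\big(\mathbb E\kappa\,(1+\log^2(n/\mathbb E\kappa))\big)$.

The upper and lower bounds differ by logarithmic factors, which we do not remove. The constants are not optimized, and on small networks the trivial bound of $n$ units is better.

Section 2 reduces the rounding loss to a question about cuts. Section 3 describes the rounding method, and Section 4 states and proves its guarantees. Section 5 gives the lower bounds, and Section 6 concludes.

## 2. Coherent Risk Measures and the Loss from Rounding

A coherent risk measure is monotone, subadditive, positively homogeneous and translation equivariant (Artzner et al. 1999). It has the representation $\rho(Z)=\max_{\mu\in\mathfrak A_\rho}\mathbb E[\mu Z]$, where $\mathfrak A_\rho$ is a compact convex set of probability densities (Shapiro et al. 2014). Let $\bar\mu$ be the largest value taken by a density in $\mathfrak A_\rho$. Then $\rho(Z)\le\bar\mu\,\mathbb EZ$ for $Z\ge0$. We have $\bar\mu=1$ for the expectation, $\bar\mu\le2$ for the mean-upper semideviation with parameter in $[0,1]$, and $\bar\mu\le1/\alpha$ for $\mathrm{CVaR}_\alpha$.

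Let $H(\omega):=\{e\mid t_e(\omega)>0\}$ be the set of surviving lines. The components of $(V,H(\omega))$ are the *islands*, and $\kappa(\omega)$ is their number. Let $L(\omega):=\sum_il_i(\omega)$. A scenario is *uncongested* if every surviving line has capacity at least $L(\omega)$. We set $m(\omega):=0$ in that case, and otherwise

$$
m(\omega):=L(\omega)\Big/\min_{e\in H(\omega)}t_e(\omega).
$$

The following assumptions are used where stated.

[A] The lines fail independently, line $e$ with probability $q_e\in(0,1)$.

[B] $\rho(Z)\ge\mathbb EZ$ for all $Z$, and $\rho(Z)\le\rho(Z')$ whenever $P(Z>a)\le P(Z'>a)$ for all $a$.

Assumption [A] concerns only the set $H(\omega)$. Loads, generation, shortage costs and surviving capacities may depend on each other and on the failures in any way. Assumption [B] holds for the three risk measures above and for every supremum of mixtures of CVaRs.

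We write $u(F):=\sum_{j\in F}u_j$, and $\delta(S)$ for the set of lines with exactly one end in $S\subseteq V$. Fix a plan $x\ge0$. For another plan $z\ge0$, a set of lines $H$ and a number $\theta>0$, define

$$
Y(S):=\frac1{\bar G}\sum_{i\in S}G_i(x_i-z_i),\qquad
D_\theta(z,H):=\max_{S\subseteq V}\big\{\theta Y(S)-(1+\ln n)\,|H\cap\delta(S)|\big\}.
$$

The quantity $D_\theta$ is nonnegative and can only decrease when lines are added to $H$.

**Lemma 2.1** *For every coherent risk measure $\rho$,*

$$
\rho(\mathcal Q(z,\omega))-\rho(\mathcal Q(x,\omega))\le\frac{\bar c\,\bar G}{\theta}\Big[\rho\big(D_\theta(z,H(\omega))\big)+(1+\ln n)\,\rho(m)\Big].\tag{3}
$$

**Proof** Fix $\omega$. Dualizing the conservation constraints in (2) gives

$$
\mathcal Q(z,\omega)=\max_{\pi\in[0,\bar c]^V}\ \sum_i\big[l_i\min\{c_i^l,\pi_i\}-\pi_i(g_i+G_iz_i)\big]-\sum_{e=ij}t_e|\pi_i-\pi_j|.
$$

The prices can be restricted to $[0,\bar c]$ because truncation does not decrease the Lagrangian dual function. Let $\pi$ be optimal for $z$. Since $\mathcal Q(z,\omega)\ge0$, we have $\sum_{e=ij}t_e|\pi_i-\pi_j|\le\bar cL$.

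Suppose the scenario is congested, and put $S_a:=\{i\mid\pi_i>a\}$. Then

$$
\int_0^{\bar c}|H\cap\delta(S_a)|\,da=\sum_{ij\in H}|\pi_i-\pi_j|\le\bar c\,m.
$$

Using the same $\pi$ in the dual problem for $x$, we obtain

$$
\mathcal Q(z,\omega)-\mathcal Q(x,\omega)\le\bar G\int_0^{\bar c}Y(S_a)\,da\le\frac{\bar c\,\bar G}{\theta}\big[D_\theta(z,H)+(1+\ln n)\,m\big].
$$

If the scenario is uncongested, raising the surviving capacities does not change $\mathcal Q$, because an acyclic flow carries at most $L$ on any line. Letting them tend to infinity gives the same inequality with $m=0$. Monotonicity, subadditivity and positive homogeneity of $\rho$ yield (3). □

## 3. Tree-Ordered Rounding Method

The method samples a spanning tree that favors reliable lines, lists the areas along this tree, and rounds in that order. Assumption [A] is in force throughout Sections 3 and 4.

### 3.1. Strong Components and the Random Tree

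Give line $e$ the weight $w_e:=\ln(1/q_e)$. Following Benczúr and Karger (2015), call $A\subseteq V$ *$\lambda$-strong* if every cut of the subgraph induced by $A$ has weight at least $\lambda$. Singletons are $\lambda$-strong. The maximal $\lambda$-strong sets, called *$\lambda$-components*, partition $V$, and the partition becomes finer as $\lambda$ grows.

Let $n_\lambda$ be the number of $\lambda$-components, and let $E_\lambda$ be the set of lines between different ones. The *strength* $k_e$ of a line is the largest $\lambda$ with $e\notin E_\lambda$. Thus $E_\lambda=\{e\mid k_e<\lambda\}$.

Starting from $\{V\}$, repeatedly split a part along a cut of weight less than $\lambda$ in its induced subgraph. No $\lambda$-strong set is ever divided, so the process ends with the $\lambda$-components. This proves the following fact.

(S) For $0\le j\le n_\lambda-1$, there is a partition into $j+1$ parts whose crossing lines weigh at most $j\lambda$. Moreover, $w(E_\lambda)\le\lambda(n_\lambda-1)$.

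We use two published results.

- If every cut of a weighted multigraph has weight at least $\lambda$, then $2w/\lambda$ dominates a point of its spanning tree polytope (Nash-Williams 1961, Tutte 1961).
- For each point $\tau$ of that polytope, swap rounding samples in polynomial time a spanning tree that contains each line $e$ with probability $\tau_e$, and each set $F$ of lines with probability at most $\prod_{e\in F}\tau_e$ (Chekuri et al. 2010).

For each strength value $\lambda$ and each $\lambda$-component, take the induced subgraph and contract its lines of strength greater than $\lambda$. The remaining lines have strength $\lambda$, and all cuts weigh at least $\lambda$. Apply the two results independently to each of these minors. The union $T$ of the sampled trees is a spanning tree of $(V,E)$ with the following properties.

(T1) $\tau_e:=P(e\in T)\le2w_e/k_e$ for every line $e$.

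(T2) $P(F\subseteq T)\le\prod_{e\in F}\tau_e$ for every $F\subseteq E$.

(T3) $|T\cap E_\lambda|=n_\lambda-1$ for every $\lambda>0$.

Multiplying $w$ by $s>0$ multiplies every strength by $s$. Hence *the same random tree* satisfies (T1)–(T3) for every weight vector $sw$.

### 3.2. Rounding along the Tree

Step 2 below is the floating-variable technique of Bárány and Grinberg (1981), in the randomized form used for balanced sampling by Deville and Tillé (2004).

**Algorithm 1** Tree-Ordered Rounding

*Inputs:* a feasible point $x$ of the relaxation of (1), the weights $w$, and the capacities $G_i$.

Step 1: *(Ordering)* Sample $T$ and list the areas in depth-first preorder of $T$. Set $\xi:=x$.

Step 2: *(Scan)* Scan the list. Call a scanned area *floating* if $\xi_i\notin\mathbb Z$. Whenever three areas are floating, choose $d\ne0$ supported on them with $\sum_id_i=\sum_iG_id_i=0$. Let $[-a,b]$ be the set of $t$ for which $\xi+td\in\prod_i[\lfloor x_i\rfloor,\lceil x_i\rceil]$. Replace $\xi$ by $\xi+bd$ with probability $a/(a+b)$, and by $\xi-ad$ otherwise.

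Step 3: *(Final rounding)* At most two areas remain floating. Let their fractional parts be $p_1,p_2$, and draw $U$ uniformly from $[0,1)$. Round the first up if $U<p_1$, and the second up if $U\ge1-p_2$. Otherwise round down. Return the resulting vector $z$.

Each move in Step 2 makes at least one floating coordinate integral. Given the weights, the algorithm runs in polynomial time. Its randomness is independent of the scenario, and $\mathbb E_z$ denotes expectation over it.

**Lemma 3.1** *The output $z$ is feasible for (1), and satisfies $\mathbb E_zz=x$ and $|z_i-x_i|<1$ for all $i$. For every $S\subseteq V$ and $\theta>0$,*

$$
\mathbb E_z\big[\exp(\theta Y(S))\mid T\big]\le\exp\big(\theta^2(|T\cap\delta(S)|+1)\big).\tag{4}
$$

**Proof** Every move has mean zero, and each coordinate ends at $\lfloor x_i\rfloor$ or $\lceil x_i\rceil$. Step 2 preserves $\xi(V)$, and Step 3 rounds up at most $\lceil p_1+p_2\rceil$ coordinates. Thus $z(V)\le\lceil x(V)\rceil\le B$.

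Split the list into $r$ maximal runs, each inside or outside $S$. The tree paths between consecutive areas use each line of $T$ at most twice, so $r\le2|T\cap\delta(S)|+1$. Observe the martingale $\bar G^{-1}\sum_{i\in S}G_i(x_i-\xi_i)$ after each run and after Step 3.

During a run outside $S$, only those coordinates of $S$ that were floating at its start can change. There are at most two. The increment therefore lies in an interval of length 2 that is known at the start of the run. During a run inside $S$, the same argument applies to $V\setminus S$, and $\sum_iG_i\xi_i$ is conserved. The increment in Step 3 obeys the same bound. Hoeffding's lemma gives a factor $\exp(\theta^2/2)$ for each of the $r+1$ increments, which proves (4). □

## 4. Risk of the Rounded Plan

The two guarantees below concern the same random plan $z$. Taking $x$ optimal for the relaxation turns each into a bound on the integrality gap.

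**Theorem 4.1** *Suppose that* [A] *holds, and let $J:=\max\{1,\ln(n/\mathbb E\kappa)\}$. For every feasible point $x$ of the relaxation and every coherent risk measure $\rho$, Algorithm 1 satisfies*

$$
\mathbb E_z\varphi(z)-\varphi(x)\le34\,\bar c\,\bar G\sqrt J\,\big[5\bar\mu\,\mathbb E\kappa+(1+\ln n)\,\rho(m)\big].
$$

The factor $\bar\mu$ is large for risk measures that concentrate on rare scenarios. The next theorem removes it.

**Theorem 4.2** *Suppose that* [A] *holds. For every feasible point $x$ of the relaxation and every coherent risk measure $\rho$ satisfying* [B]*, Algorithm 1 satisfies*

$$
\mathbb E_z\varphi(z)-\varphi(x)\le34\,\bar c\,\bar G\sqrt{\ln n}\,\big[87(\ln n)^3\rho(\kappa)+(1+\ln n)\,\rho(m)\big].
$$

The proofs appear in Subsections 4.3 and 4.4. Their main step shows that a small multiple of $\tau$ can be taken out of the weights, apart from the weakest lines, while at most tripling the expected number of islands. The reliability set aside in this way then pays for the rounding error on all cuts at once.

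### 4.1. The Expected Number of Islands

For $u\in\mathbb R_+^E$, let $H_u$ contain each line $e$ independently with probability $1-\exp(-u_e)$. Let $f(u)$ be the expected number of components of $(V,H_u)$. Thus $H(\omega)$ has the law of $H_w$, and $f(w)=\mathbb E\kappa$. The union of independent copies of $H_u$ and $H_{u'}$ has the law of $H_{u+u'}$. Let $d_e(u)$ be the probability that the ends of $e$ lie in different components of $H_u$.

The first lemma is the graphic case of a concavity result of Dughmi et al. (2011).

**Lemma 4.1** *The function $f$ is convex and nonincreasing, and $\partial f/\partial u_e=-d_e(u)$.*

**Proof** For any function $\Phi$ of the surviving set,

$$
\frac{\partial}{\partial u_e}\mathbb E\,\Phi(H_u)=\mathbb E\big[\Phi(H_u\cup\{e\})-\Phi(H_u)\big].
$$

This gives the first derivative. Applying it again shows that $\partial^2f/\partial u_e\partial u_{e'}$ is the probability that $e$ and $e'$ join the same two distinct components. The Hessian form at a vector $h$ is therefore $\mathbb E\sum_{\{C,C'\}}h(C,C')^2\ge0$. Here the sum runs over pairs of components, and $h(C,C')$ is the sum of $h$ over the lines between them. □

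Convexity gives only an additive bound on the growth of $f$ when weight is removed. The next inequality gives a multiplicative one. It uses the fact that each line has two ends.

**Lemma 4.2 (Interpolation Inequality)** *For $0\le u\le w$ and $t\in[0,1]$,*

$$
f(w-tu)\le f(w)^{1-\sqrt t}\,f(w-u)^{\sqrt t}.
$$

*In particular, if $\Lambda\ge1$ and $f(w-u)\le\exp(\Lambda)f(w)$, then*

$$
f(w-u/\Lambda^2)\le3f(w).\tag{5}
$$

**Proof** Put $f_t:=f(w-tu)$ and $F(t):=\ln(f_t/f_0)$. Let $C$ range over the components of $H_{w-tu}$. A line between different components is on the boundary of exactly two of them. By Lemma 4.1,

$$
\mathbb E\sum_Cu(\delta(C))=2\sum_eu_e\,d_e(w-tu)=2f_t\,F'(t).
$$

Add an independent copy of $H_{tu}$. The set $C$ remains a component with probability $\exp(-t\,u(\delta(C)))$. Jensen's inequality for the measure $\mathbb E\sum_C$, whose total mass is $f_t$, gives

$$
f_0\ge\mathbb E\sum_C\exp\big(-t\,u(\delta(C))\big)\ge f_t\exp\big(-2tF'(t)\big).
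$$

Hence $F(t)\le2tF'(t)$, so $F(t)/\sqrt t$ is nondecreasing on $(0,1]$. Therefore $F(t)\le\sqrt t\,F(1)$. Taking $t=\Lambda^{-2}$ gives (5). □

We also need an exponential moment. The following lemma is a variant of an inequality of Samorodnitsky (2020) for matroid rank.

**Lemma 4.3** *For $u\in\mathbb R_+^E$ and $\gamma\in(0,1)$, the number $\kappa_u$ of components of $H_u$ satisfies*

$$
\mathbb E\exp(\gamma\kappa_u)\le\exp\big(\gamma f((1-\gamma)u)\big).
$$

**Proof** Let $X$ be a Bernoulli variable with mean $q>0$, and let $a\in[0,1]$. Using $\exp(y)\le1+y+y^2$ for $|y|\le1$, and $q^{-\gamma}\ge1+\gamma(1-q)$, we get

$$
\ln\mathbb E\exp(\gamma aX)\le\gamma aq+\gamma^2a^2q(1-q)\le\gamma a\,q^{1-\gamma}.\tag{6}
$$

Let $\Phi$ be any function of independent failure indicators that increases by an amount in $[0,1]$ when one indicator changes from 0 to 1. We claim that $\ln\mathbb E\exp(\gamma\Phi)$ is at most $\gamma$ times the mean of $\Phi$ when every failure probability is raised to the power $1-\gamma$.

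Induct on the number of indicators, conditioning on the last one, $X$. The induction hypothesis bounds the conditional exponential moment by $\exp(\gamma(a_0+(a_1-a_0)X))$. Here $a_0,a_1$ are the two conditional means under the new probabilities. Since $0\le a_1-a_0\le1$, inequality (6) proves the claim. The number of components is such a function. □

### 4.2. Spare Reliability along the Tree

Strong components bound the expected number of islands from both sides.

**Lemma 4.4** *For every $\lambda>0$,*

$$
n_\lambda\exp(-2\lambda)\le f(w)\le n_\lambda+n\exp(-\lambda/2).\tag{7}
$$

**Proof** A $\lambda$-component whose boundary lines all fail contains an island. By (S), the average boundary weight of these components is at most $2\lambda$. Jensen's inequality gives the lower bound.

By (T1), $w\ge(\lambda/2)\,\mathbb E\mathbf 1_{T\setminus E_\lambda}$. Lemma 4.1 then gives $f(w)\le\mathbb Ef((\lambda/2)\mathbf 1_{T\setminus E_\lambda})$. By (T3), the forest $T\setminus E_\lambda$ has $n_\lambda$ components. Each of its lines fails with probability $\exp(-\lambda/2)$, which gives the upper bound. □

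In particular, $n_1\le8f(w)$. For the next two propositions, fix any $J\ge\max\{1,\ln(n/f(w))\}$ and define

$$
v:=\frac{\tau\,\mathbf 1_{E\setminus E_1}}{288J},\qquad\gamma:=\frac1{4J^2},\qquad\theta:=\frac1{\sqrt{1152J}}.\tag{8}
$$

Products with indicator vectors are taken coordinatewise.

**Proposition 4.1** *We have $v+\gamma w\le w$ and $f(w-v-\gamma w)\le3f(w)$.*

**Proof** Let $\lambda\ge1$. Deleting a line creates at most one new component, and the expected number of surviving lines of $E_\lambda$ is at most $w(E_\lambda)$. By (S) and (7),

$$
f(w-w\mathbf 1_{E_\lambda})\le f(w)+\lambda n_\lambda\le\big(1+\lambda\exp(2\lambda)\big)f(w)\le\exp(3\lambda)f(w).
$$

Thus (5) gives $f(w-u^\lambda)\le3f(w)$ for $u^\lambda:=w\mathbf 1_{E_\lambda}/(9\lambda^2)$. Since $f(0)=n\le\exp(J)f(w)$, it also gives $f(w-w/J^2)\le3f(w)$.

Let $\lambda$ range over the powers of two in $[2,2J)$, whose sum is less than $4J$. Put

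$$
u:=\frac12\cdot\frac w{J^2}+\sum_\lambda\frac\lambda{8J}\,u^\lambda.
$$

The coefficients sum to at most one. Hence $u\le w$, and convexity gives $f(w-u)\le3f(w)$.

It remains to check that $u\ge v+\gamma w$. The first term of $u$ equals $2\gamma w$, and there are three cases.

- If $k_e<1$, then $v_e=0$.
- If $k_e\ge J$, then (T1) gives $v_e\le w_e/(144J^2)\le\gamma w_e$.
- If $1\le k_e<J$, take the power of two with $k_e<\lambda\le2k_e$. Its term contributes $w_e/(72J\lambda)\ge w_e/(144Jk_e)\ge v_e$. □

The following consequence may be of independent interest.

**Corollary 4.1** *Let $J=\max\{1,\ln(n/\mathbb E\kappa)\}$. The lines between different islands have expected total weight at most $2J^2\,\mathbb E\kappa$. The expected number of such lines in $T$ is at most $584J\,\mathbb E\kappa$.*

**Proof** Convexity gives $\sum_eu_ed_e(w)\le f(w-u)-f(w)$ for $0\le u\le w$. Apply this with $u=w/J^2$ and with $u=v$. For the second claim, add the $n_1-1\le8f(w)$ lines of $T\cap E_1$. □

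If every line survives with probability $p$, then $w_e\ge p$. The expected number of lines between islands is thus at most $2J^2\,\mathbb E\kappa/p$. Since $J^2\,\mathbb E\kappa\le n$, this is never worse than twice the bound of Karger et al. (1995). When $\mathbb E\kappa=O(1)$, it replaces their factor $n$ by $O(\log^2n)$.

### 4.3. Proof of Theorem 4.1

Both theorems follow from one exponential moment bound.

**Proposition 4.2** *With the parameters in (8), and with the expectation taken over $z$ and an independent $H_w$,*

$$
\mathbb E\exp\big(\gamma D_\theta(z,H_w)\big)\le\exp\big(5\gamma f(w)\big).\tag{9}
$$

**Proof** Write $f:=f(w)\ge1$ and $D:=D_\theta(z,H_w)$. Realize $H_w$ as $H^0\cup H^1$, where $H^0$ and $H^1$ are independent copies of $H_{w-v}$ and $H_v$.

**Part 1:** *One cut.* Fix $S$ and put $F:=\delta(S)\setminus E_1$. By (T3), $|T\cap\delta(S)|+1\le n_1+|T\cap F|$. Expanding a product and using (T2), we get

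$$
\mathbb E\exp\big(\theta^2|T\cap F|\big)\le\prod_{e\in F}\big(1+(\exp(\theta^2)-1)\tau_e\big)\le\exp\big(2\theta^2\tau(F)\big)=\exp\big(v(\delta(S))/2\big).
$$

On the other hand, $v_e\le1/288$ implies $(1-\exp(-v_e))(1-\exp(-1))\ge v_e/2$. Therefore

$$
\mathbb E\exp\big(-|H^1\cap\delta(S)|\big)\le\exp\big(-v(\delta(S))/2\big).
$$

Combining these two bounds with (4) and $\theta^2n_1\le f$ gives

$$
\mathbb E\exp\big(\theta Y(S)-|H^1\cap\delta(S)|\big)\le\exp(f).\tag{10}
$$

**Part 2:** *All cuts.* Condition on $H^0$, and let $\kappa^0$ be its number of components. Fix a spanning forest of $H^0$ with one root in each component. A set $S$ is determined by the roots it contains and the forest lines it cuts. Hence

$$
\sum_{S\subseteq V}n^{-|H^0\cap\delta(S)|}\le2^{\kappa^0}(1+1/n)^n\le\exp(\kappa^0+1).
$$

Moreover, $(1+\ln n)|H_w\cap\delta(S)|\ge|H^1\cap\delta(S)|+(\ln n)\,|H^0\cap\delta(S)|$. Bounding the maximum in $\exp(D)$ by a sum and applying (10), we obtain

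$$
\mathbb E[\exp(D)\mid H^0]\le\exp(f+\kappa^0+1)\le\exp(2f+\kappa^0).
$$

**Part 3:** *Averaging over $H^0$.* Since $\gamma<1$, Jensen's inequality gives $\mathbb E[\exp(\gamma D)\mid H^0]\le\exp(2\gamma f+\gamma\kappa^0)$. Also $(1-\gamma)(w-v)\ge w-v-\gamma w$. Lemma 4.3 and Proposition 4.1 therefore give $\mathbb E\exp(\gamma\kappa^0)\le\exp(3\gamma f)$. This proves (9). □

**Proof of Theorem 4.1** By (9) and Jensen's inequality, $\mathbb E\,D_\theta(z,H_w)\le5\,\mathbb E\kappa$. Since $D_\theta\ge0$, it follows that

$$
\mathbb E_z\,\rho\big(D_\theta(z,H(\omega))\big)\le5\bar\mu\,\mathbb E\kappa.
$$

The expected first-stage cost of $z$ equals that of $x$, by Lemma 3.1. Taking expectations in (3) and using $1/\theta\le34\sqrt J$ completes the proof. □

The arguments above use the tree only through (T1)–(T3). With $J=\ln n$, inequality (9) therefore holds for every weight vector $sw$, $s>0$, with the same $z$, $\gamma$ and $\theta$.

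This also covers a form of common-cause dependence. Suppose that, given a random stress level $s>0$, the lines fail independently with probabilities $q_e^s$. Conditioning on $s$ shows that Theorem 4.1 remains true with $J=\ln n$.

### 4.4. Proof of Theorem 4.2

Take $J=\ln n$, and write $D:=D_\theta$, $f:=f(w)$ and $M:=43(\ln n)^3$. We first show that, with probability at least $1-n^{-2}$, the plan $z$ satisfies

$$
P\big(D(z,H_w)>Mk\mid z\big)\le P(\kappa>k)\qquad\text{for all integers }k\ge f.\tag{11}
$$

Lemma 3.1 gives $D\le n$, so (11) is automatic when $3k\ge n$. Fix an integer $k\ge f$ with $3k<n$. Since $f(0)=n$, continuity gives $s\in(0,1)$ with $f(sw)=3k$. Put $r:=\lfloor1/s\rfloor\ge1/(2s)$.

**Part 1:** *A lower bound on the tail of $\kappa$.* Apply (7) to the weights $sw$ with $\lambda=2\ln n$. It shows that these weights have at least $3k-1\ge k+1$ components of strength $\lambda$. By (S), there is a partition into $k+1$ parts whose crossing lines have $sw$-weight at most $2k\ln n$. If all these lines fail, then $\kappa>k$. Hence

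$$
P(\kappa>k)\ge n^{-2k/s}\ge n^{-4kr}.\tag{12}
$$

**Part 2:** *An upper bound on the tail of $D$.* Apply (9) to $sw$. By Markov's inequality, outside an event of probability $n^{-3}$ the plan $z$ satisfies

$$
\mathbb E\big[\exp(\gamma D(z,H_{sw}))\mid z\big]\le n^3\exp(15\gamma k).
$$

Since $\gamma(M-15)\ge7\ln n$, every such plan has

$$
P\big(D(z,H_{sw})>Mk\mid z\big)\le n^{3-7k}\le n^{-4k}.
$$

Because $rs\le1$, we can realize $H_w$ so that it contains $r$ independent copies of $H_{sw}$. Adding lines cannot increase $D$. Thus $D(z,H_w)>Mk$ requires the same event for all $r$ copies, which has probability at most $n^{-4kr}$. Together with (12) and a union bound over $k$, this proves (11).

**Part 3:** *The risk.* When (11) holds, $\lceil D/M\rceil$ is stochastically dominated by $\max\{\kappa,\lceil f\rceil\}$. The latter is at most $\kappa+f$, since $\kappa\ge1$. By [B],

$$
\rho(D)\le M\big(\rho(\kappa)+f\big)\le2M\rho(\kappa).
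$$

When (11) fails, $\rho(D)\le n$. Therefore $\mathbb E_z\rho(D)\le2M\rho(\kappa)+1/n\le87(\ln n)^3\rho(\kappa)$. Taking expectations in (3) completes the proof. □

## 5. Lower Bounds

All instances in this section have $G_i=c_i^l=1$, $c_i^b=1/2$ and $B=n$. In particular, $\bar c\,\bar G=1$.

### 5.1. Every Network Pays for Its Islands

**Theorem 5.1** *For every network, every joint distribution of line failures and every coherent risk measure $\rho$, there is an instance with deterministic loads and only uncongested scenarios whose integrality gap is at least $\rho(\kappa)/8$.*

**Proof** Take zero generation, loads $a\in[0,1]^V$, and capacity $n$ on every surviving line. Then $\mathcal Q(x,\omega)=\sum_C[a(C)-x(C)]_+$, where $C$ ranges over the islands. Using $[y]_+=(y+|y|)/2$ and translation equivariance, we get

$$
\varphi(x)=\frac12a(V)+\frac12\,\rho\Big(\sum_C|a(C)-x(C)|\Big).\tag{13}
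$$

The relaxation has optimal value $a(V)/2$, attained at $x=a$. Choose $\mu\in\mathfrak A_\rho$ with $\rho(\kappa)=\mathbb E[\mu\kappa]$. Every integer plan $z$ satisfies

$$
\varphi(z)-\varphi(a)\ge\frac12\,\mathbb E\Big[\mu\sum_C\operatorname{dist}(a(C),\mathbb Z)\Big].
$$

The right-hand side does not depend on $z$. If $a$ is uniform on $[0,1]^V$, each distance has mean $1/4$, so the right-hand side has mean $\rho(\kappa)/8$. Some $a$ attains at least this value. □

Under [A] and [B], Theorems 4.1, 4.2 and 5.1 thus determine the worst uncongested gap of each individual network. In units of $\bar c\,\bar G$, it lies between $\rho(\kappa)/8$ and

$$
O\big(\min\{\bar\mu\sqrt{\log n},\ \log^{7/2}n\}\big)\,\rho(\kappa).
$$

### 5.2. Congestion and Dependence

The term $\rho(m)$ cannot be omitted. Take $\rho=\mathbb E$ and a star whose hub has generation $n$ and no load. Each leaf has load $3/2$, no generation, and a line of capacity 1 that fails independently with probability $q$.

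As $q\to0$, the cost associated with leaf $i$ tends uniformly to $x_i/2+[1/2-x_i]_+$. Its minimum is $1/4$ over the nonnegative reals and $1/2$ over the nonnegative integers. The gap therefore tends to $(n-1)/4$, while $\mathbb E\kappa\to1$ and $\mathbb Em\to3(n-1)/2$.

Nor can [A] be weakened to pairwise independence.

**Proposition 5.1** *There is an uncongested instance on the complete network in which the lines fail pairwise independently with probability $1/2$, $\kappa\le2$ in every scenario, and the integrality gap is at least $\sqrt{n/32}$ for every coherent risk measure that dominates the mean.*

**Proof** Let $\sigma$ be uniform on $\{-1,1\}^V$, and let line $ij$ survive exactly when $\sigma_i=\sigma_j$. These events are pairwise independent, and there are at most two islands. Use the instance of Theorem 5.1 with all $a_i=1/2$. For an integer plan $z$, put $y:=a-z$, so that $|y_i|\ge1/2$ for all $i$.

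Khintchine's inequality states that $\mathbb E|\sum_i\sigma_iy_i|\ge\|y\|_2/\sqrt2$ (Szarek 1976). By (13),

$$
\varphi(z)-\varphi(a)\ge\frac12\,\mathbb E\Big|\sum_i\sigma_iy_i\Big|\ge\sqrt{n/32}.\qquad\square
$$

On the same network, fully independent failures with probability $1/2$ give $\mathbb E\kappa=O(1)$. The risk-neutral uncongested gap is then $O(\sqrt{\log n})$, by Theorem 4.1.

## 6. Conclusion

This paper relates the cost of indivisible reserves to the fragmentation of the network. Under independent failures and uncongested lines, the worst-case integrality gap equals the risk of the number of islands up to a polylogarithmic factor. This holds for every network and every coherent risk measure that dominates the mean and respects the stochastic order. One rounding method achieves the upper bound, and it extends to congested networks with an additional term. A solution of the convex relaxation can therefore be converted to an integer plan with an expected loss bounded in advance.

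Two questions remain open. We do not know whether the factor $\sqrt{\log n}$ can be replaced by a constant in the risk-neutral uncongested case. Our guarantees also do not cover general dependence, including the Gaussian copula in the experiments of Moazeni and Collado. Proposition 5.1 shows that some restriction on the dependence is necessary.

## References

Artzner, P., F. Delbaen, J.-M. Eber, D. Heath. 1999. Coherent measures of risk. *Mathematical Finance* **9**(3) 203–228.

Asadpour, A., M. X. Goemans, A. Mądry, S. Oveis Gharan, A. Saberi. 2017. An $O(\log n/\log\log n)$-approximation algorithm for the asymmetric traveling salesman problem. *Operations Research* **65**(4) 1043–1061.

Bárány, I., V. S. Grinberg. 1981. On some combinatorial questions in finite-dimensional spaces. *Linear Algebra and its Applications* **41** 1–9.

Benczúr, A. A., D. R. Karger. 2015. Randomized approximation schemes for cuts and flows in capacitated graphs. *SIAM Journal on Computing* **44**(2) 290–319.

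Byrka, J., A. Srinivasan. 2018. Approximation algorithms for stochastic and risk-averse optimization. *SIAM Journal on Discrete Mathematics* **32**(1) 44–63.

Chazelle, B., E. Welzl. 1989. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry* **4** 467–489.

Chekuri, C., J. Vondrák, R. Zenklusen. 2010. Dependent randomized rounding via exchange properties of combinatorial structures. *Proceedings of FOCS*. 575–584.

Deville, J.-C., Y. Tillé. 2004. Efficient balanced sampling: The cube method. *Biometrika* **91**(4) 893–912.

Dey, S. S., M. Molinaro, J. Xu. 2026. Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs. arXiv:2604.23383.

Dughmi, S., T. Roughgarden, Q. Yan. 2011. From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. *Proceedings of STOC*. 149–158.

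Holm, J., V. King, M. Thorup, O. Zamir, U. Zwick. 2019. Random $k$-out subgraph leaves only $O(n/k)$ inter-component edges. arXiv:1909.11147.

Jafari, A. 2026. The modular Nash–Williams theorem. arXiv:2610.07034.

Jirutitijaroen, P., C. Singh. 2008. Reliability constrained multi-area adequacy planning using stochastic programming with sample-average approximations. *IEEE Transactions on Power Systems* **23**(2) 504–513.

Karger, D. R., P. N. Klein, R. E. Tarjan. 1995. A randomized linear-time algorithm to find minimum spanning trees. *Journal of the ACM* **42**(2) 321–328.

Matoušek, J., E. Welzl, L. Wernisch. 1993. Discrepancy and approximations for bounded VC-dimension. *Combinatorica* **13** 455–466.

Moazeni, S., R. A. Collado. Resource allocation for contingency planning: An inexact proximal bundle method for stochastic optimization. Manuscript, Stevens Institute of Technology.

Nash-Williams, C. St. J. A. 1961. Edge-disjoint spanning trees of finite graphs. *Journal of the London Mathematical Society* **36** 445–450.

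Noyan, N. 2012. Risk-averse two-stage stochastic programming with an application to disaster management. *Computers and Operations Research* **39** 541–559.

OpenAI. 2026. The strong thin tree conjecture. Preprint, github.com/openai/math.

Samorodnitsky, A. 2020. An upper bound on $\ell_q$ norms of noisy functions. *IEEE Transactions on Information Theory* **66**(2) 742–748.

Shapiro, A., D. Dentcheva, A. Ruszczyński. 2014. *Lectures on Stochastic Programming: Modeling and Theory*. 2nd ed. SIAM.

Shmoys, D. B., C. Swamy. 2006. An approximation scheme for stochastic linear programming and its application to stochastic integer programs. *Journal of the ACM* **53**(6) 978–1012.

Snyder, L. V., M. P. Scaparra, M. S. Daskin, R. L. Church. 2006. Planning for disruptions in supply chain networks. *Tutorials in Operations Research* 234–257.

Szarek, S. J. 1976. On the best constants in the Khinchin inequality. *Studia Mathematica* **58** 197–208.

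Tutte, W. T. 1961. On the problem of decomposing a graph into $n$ connected factors. *Journal of the London Mathematical Society* **36** 221–230.
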